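\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{target}[thm]{Target}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Der}{\mathrm{D}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for\\ Over-Parametrized Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eftekhari proposed to solve equality-constrained, over-parametrized matrix factorization by following the gradient flow of a merit function. His main theorem says that this flow almost surely converges to a global minimizer when it starts from a rank-deficient, nearly feasible $d\times p$ matrix.

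We give a short proof of this theorem, with ``almost surely'' referring to Lebesgue measure, as it does in the original argument. Two differential inequalities confine the flow, and a third forces a dual certificate at its limit. The only result quoted is {\L}ojasiewicz's theorem, which the original proof also uses. The proof gives more: every nearly feasible initialization of rank $d$ succeeds.

The choice of measure matters. If ``almost surely'' is instead taken relative to the rank-deficient matrices, then the statement is false for every $2\le p\le d$, as we show by example. We recover this stronger statement for generic constraints when there are fewer than $p(p+1)/2-1$ of them, and this bound is sharp.
\end{abstract}

\begin{IEEEkeywords}
Burer--Monteiro factorization, over-parametrization, Fletcher's augmented Lagrangian, gradient flow, saddle points
\end{IEEEkeywords}

\section{Introduction}

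Replacing a positive semi-definite (PSD) matrix by a product $UU^\top$ can save many variables, at the price of convexity. This work concerns the factorized problem
\begin{equation}
\min_{U\in\R^{d\times p}}\|U\|_\F^2\ \ \text{s.t.}\ \ \A(UU^\top)=b,\ \|U\|\le\xi,
\label{eq:bm}\tag{factor}
\end{equation}
where $\A$ is linear, $b\in\R^m$, and $\|\cdot\|$ is the spectral norm.

Problem~\eqref{eq:bm} can have spurious stationary points. Eftekhari~\cite[Theorem~21]{E} states that the gradient flow of its merit function nevertheless converges almost surely to a global minimizer, under a constraint qualification. The initialization $U_0$ must be nearly feasible and \emph{rank-deficient}, meaning that $\rank(U_0)<p$.

\textbf{In brief.} The merit function depends on $U$ only through $UU^\top$, so the columns of $U$ all solve one linear differential equation along the flow. The coefficient matrix of this equation converges to the candidate dual certificate. If that matrix had a negative eigenvalue, some solution would be unbounded, which is impossible when bounded columns span $\R^d$.

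\subsection{Two Readings of ``Almost Surely''}\label{sec:readings}

The statement in~\cite{E} does not name a measure. Call a rank-deficient, nearly feasible initialization \emph{bad} if the flow from it does not converge to a global minimizer. There are two natural readings.

\begin{enumerate}[leftmargin=*,wide]
\item ({\sc Ambient reading}) The bad initializations form a Lebesgue null set in $\R^{d\times p}$. This is the meaning supplied by the proof in~\cite{E}, where the phrase enters through the saddle avoidance theorem of~\cite{PP}.

\item ({\sc Conditional reading}) The bad initializations are null \emph{among the rank-deficient matrices}, that is, for the surface measure on the matrices of rank $\min(p-1,d)$.
\end{enumerate}

The two readings agree when $p>d$. When $p\le d$, the rank-deficient matrices are themselves Lebesgue null, so the ambient reading carries no information. The conditional reading is then the one that the discussion in~\cite{E} suggests, but it does not follow from~\cite{PP}.

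\subsection{Scope and Contributions}

We settle both readings. The following theorem contains the ambient reading, and it remains informative when $p\le d$.

\begin{thm}[{\sc Simplified main result, Theorem~\ref{thm:main}}]
Suppose that the constraint gradients are linearly independent on the feasible set and that the penalty weight is large. From every nearly feasible $U_0$ in a given ball, the flow converges to a stationary point $\ol U$ with $\rank(\ol U)\le\rank(U_0)$. This point is a global minimizer whenever $\rank(U_0)=d$. For almost every $U_0$, it is a global minimizer or has rank $p$.
\end{thm}

We do not prove the conditional reading in general, because it is false for every $2\le p\le d$ (Proposition~\ref{prop:counter}). We do prove it for almost every operator $\A$ when $m<p(p+1)/2-1$ (Proposition~\ref{prop:generic}), and we show that this bound cannot be raised.

\textbf{\sc What is simpler.} Each main step of~\cite{E} is replaced by a few lines.
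\begin{itemize}[leftmargin=*]
\item The rank is controlled in~\cite{E} by differentiating an analytic singular value decomposition. We use uniqueness for linear differential equations.
\item The flow is confined in~\cite{E} by projecting onto the feasible manifold and proving an error bound. A separate exact penalty result then makes the limit feasible. We obtain both facts from the exponential decay of the residual.
\item Optimality is derived in~\cite{E} from saddle avoidance, which rests on the center-stable manifold theorem, and from a quoted result on second-order stationary points. We differentiate one quadratic form.
\end{itemize}

\subsection{Approach and Organization of the Paper}

Sections~\ref{sec:problem} and~\ref{sec:target} fix the setting. Section~\ref{sec:merit} computes the derivatives of the merit function, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:example} and the appendices treat the conditional reading and are not needed for that proof.

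\section{Related Work}

We know of no other proof of the theorem in~\cite{E}, and of no earlier counterexample to its conditional reading. Our ingredients have the following precedents.

The merit function is due to Fletcher~\cite{Fletcher}. The splitting of its gradient into tangent and normal parts is used in~\cite{E,GEB} to study exact and approximate stationary points. We apply it along the whole trajectory.

Conservation of rank is a familiar feature of factorized gradient flows, see for example~\cite{Bah,MBB}. The principle that an initialization covering all directions can only converge to a global minimizer comes from Chizat and Bach~\cite{CB}. See also~\cite[Chapter~12]{Bach} for convex functions of $UU^\top$. Theorem~\ref{thm:main}(ii) is an instance of this principle for Fletcher's function, which need not be convex in $UU^\top$.

Lemma~\ref{lem:escape} is a classical Lyapunov--Chetaev instability argument~\cite[Chapter~4]{Khalil}. Lemma~\ref{lem:null} is also known~\cite{Lee,PP,Bah}, and is usually deduced from the center-stable manifold theorem. Our direct proof compares two trajectories, as in~\cite{Jin} and in the cone arguments of invariant manifold theory. A recent treatment through Lipschitz graphs is~\cite{MB}. The test direction $vw^\top$ at a rank-deficient point is standard~\cite{Journee,BVB}.

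Lastly, the Burer--Monteiro factorization has no spurious second-order stationary points when its width exceeds about $\sqrt{2m}$ and either the cost~\cite{BVB} or the constraints~\cite{Cifuentes} are generic. Waldspurger and Waters~\cite{WW} found the sharp threshold for generic costs. Proposition~\ref{prop:generic} adapts their Theorem~1 to our fixed cost, using generic nondegeneracy as in~\cite{AHO}.

\section{Nonconvex Problem and Its Convex Relaxation}\label{sec:problem}

Let $A_1,\dots,A_m$ be symmetric $d\times d$ matrices. We write $\A(X):=(\langle A_i,X\rangle)_{i=1}^m$ and $\A^*(y):=\sum_i y_iA_i$. The relaxation of~\eqref{eq:bm} is
\begin{equation}
\min_X\ \tr(X)\ \ \text{s.t.}\ \ \A(X)=b,\ 0\preccurlyeq X\preccurlyeq\xi^2I_d.
\label{eq:sdp}\tag{SDP}
\end{equation}
As in~\cite{E}, we set
\[
f(U):=\tfrac12\|U\|_\F^2,\qquad g(U):=\tfrac12(\A(UU^\top)-b),
\]
and $\M_b:=\{U: g(U)=0,\ \|U\|<\xi\}$.

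Let $\opt$ be the least trace of a PSD matrix $X$ with $\A(X)=b$. We call $U$ \emph{feasible} if $g(U)=0$, and \emph{optimal} if in addition $\|U\|_\F^2=\opt$. Once $\xi^2\ge\opt$, every optimal $U$ satisfies $\|U\|\le\xi$. Then $U$ is a global minimizer of~\eqref{eq:bm} and $UU^\top$ is a global minimizer of~\eqref{eq:sdp}.

\begin{lem}[{\sc Dual certificate}]\label{lem:dual}
Let $U$ be feasible and let $S=I_d-\A^*(y)$ for some $y\in\R^m$. If $SU=0$ and $S\succcurlyeq0$, then $U$ is optimal.
\end{lem}
\begin{proof}
If $X\succcurlyeq0$ and $\A(X)=b$, then $\tr(X)=\langle S,X\rangle+\langle y,b\rangle\ge\langle y,b\rangle$. Equality holds at $X=UU^\top$.
\end{proof}

\section{Target}\label{sec:target}

Let $\Omega\subset\R^{d\times p}$ be the open set of matrices $U$ for which $A_1U,\dots,A_mU$ are linearly independent. Assumption~7 of~\cite{E} asks that $\Omega$ contain a neighborhood of $\M_b$. It also asks that~\eqref{eq:bm} and~\eqref{eq:sdp} have the same finite value, and that $m<pd$ if $p<d/2$ and $m<d(d+1)/2$ otherwise.

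\begin{target}[{\sc Theorem 21 of~\cite{E}}]\label{target}
Let Assumption~7 of~\cite{E} hold, and let $\xi$ and the penalty weight $\gamma$ be sufficiently large. Show that, outside a Lebesgue null set, every rank-deficient $U_0$ sufficiently close to $\M_b$ is carried by~\eqref{eq:flow} below to a global minimizer $\ol U$ of~\eqref{eq:bm}, and that $\ol U\,\ol U^\top$ solves~\eqref{eq:sdp}.
\end{target}

We need only the following hypothesis, in which $R$ is any bound on $\|U_0\|_\F$.

\begin{assumption}[{\sc Manifold}]\label{as}
Every feasible $U$ with $\|U\|_\F\le R$ belongs to $\Omega$.
\end{assumption}

\begin{remark}[{\sc Sufficiently large\,/\,close}]\label{rem:xi}
Assumption~7 of~\cite{E} implies Assumption~\ref{as} whenever $\xi>R$. Here $\xi$ is large relative to $U_0$, as in Appendix~A of~\cite{E}.

A threshold for $\xi$ that is independent of $U_0$ is covered too. If some feasible matrix lies outside $\Omega$, then Assumption~7 of~\cite{E} fails for all large $\xi$. Otherwise Assumption~\ref{as} holds for every $R$, and the ball of radius $R=\sqrt p\,\xi+1$ contains a whole neighborhood of $\M_b$.

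We will measure closeness to $\M_b$ by $\|g(U_0)\|_2$. This quantity is small when $U_0$ is near $\M_b$, since $g$ is Lipschitz on bounded sets.
\end{remark}

\section{Merit Function}\label{sec:merit}

For $U\in\Omega$, write $J:=\Der g(U)$, so that $J\Delta=\A(\Delta U^\top)$ and $J^*y=\A^*(y)U$. The least-squares multipliers and the candidate certificate are
\[
\lambda(U):=(JJ^*)^{-1}JU,\qquad S(U):=I_d-\A^*(\lambda(U)).
\]
Thus $S(U)U=U-J^*\lambda(U)$ is the orthogonal projection of $U$ onto $\ker J$. The merit function of~\cite{E} is
\begin{equation}
h_\gamma:=f-\langle g,\lambda\rangle+\tfrac\gamma2\|g\|_2^2.
\tag{merit}
\end{equation}
It is analytic on $\Omega$, where it defines the flow
\begin{equation}
\dot U=-\nabla h_\gamma(U),\qquad U(0)=U_0.
\label{eq:flow}\tag{gradient flow}
\end{equation}

We record three formulas. First, the product rule gives
\begin{equation}
\nabla h_\gamma(U)=SU+Bg,\qquad B:=\gamma J^*-(\Der\lambda)^*.
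\label{eq:split}
\end{equation}

Second, $f$, $g$, $JU=\A(X)$ and $JJ^*=[\tr(A_iXA_j)]_{i,j}$ are affine functions of $X=UU^\top$. Hence $h_\gamma(U)=\phi(UU^\top)$, where $\phi$ is smooth on an open set of symmetric matrices. With $M(U):=2\nabla\phi(UU^\top)$, the chain rule gives
\begin{equation}
\begin{aligned}
\nabla h_\gamma(U)&=M(U)\,U,\\
M(U)&=S(U)\quad\text{if }g(U)=0.
\end{aligned}
\label{eq:linear}
\end{equation}
The second line holds because every term of $2\nabla\phi$ other than $I_d-\A^*(\lambda)$ carries a factor of $g$.

Third, let $U$ be feasible and let $J\Delta=0$. Then $g(U+s\Delta)=\frac{s^2}2\A(\Delta\Delta^\top)$. Reading off the coefficient of $s^2$ in $h_\gamma(U+s\Delta)$, we find that
\begin{equation}
\nabla^2h_\gamma(U)[\Delta,\Delta]=\langle\Delta,S(U)\Delta\rangle.
\label{eq:hess}
\end{equation}

\section{Main Result}\label{sec:main}

We first confine the flow to a compact set, so that it converges. We then show that negative eigenvalues produce unbounded solutions. Theorem~\ref{thm:main} combines these two facts.

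Consider the compact sets
\[
C_\epsilon:=\{U: f(U)\le \tfrac12R^2+\epsilon,\ \|g(U)\|_2\le\epsilon\}.
\]
They decrease to $C_0$ as $\epsilon\downarrow0$, and Assumption~\ref{as} says that $C_0\subset\Omega$. Hence $C_\epsilon\subset\Omega$ for all small $\epsilon>0$.

\begin{lem}[{\sc Capture}]\label{lem:capture}
Let $\epsilon>0$ satisfy $C_\epsilon\subset\Omega$. There are $\gamma_0,\delta>0$ such that, for every $\gamma\ge\gamma_0$ and every $U_0$ in
\[
\N:=\{U:\|U\|_\F\le R,\ \|g(U)\|_2\le\delta\},
\]
the flow exists and stays in $C_\epsilon$ for all $t\ge0$, and $g(U(t))\to0$.
\end{lem}
\begin{proof}
Since $SU$ is the projection of $U$ onto $\ker J$, formula~\eqref{eq:split} gives
\[
\dot g=-JBg,\qquad \dot f=-\|SU\|_\F^2-\langle U,Bg\rangle.
\]
On $C_\epsilon$, the matrix $JJ^*$ is uniformly positive definite, and $U$, $J$, $\Der\lambda$ are bounded. So there are $c,L,\gamma_0>0$ such that, on $C_\epsilon$ and for all $\gamma\ge\gamma_0$,
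\[
\langle g,\dot g\rangle\le-c\gamma\|g\|_2^2,\qquad \dot f\le L\gamma\|g\|_2.
\]
For as long as the flow remains in $C_\epsilon$, integration yields
\[
\|g(U(t))\|_2\le\delta e^{-c\gamma t},\qquad f(U(t))\le\tfrac12R^2+L\delta/c.
\]
Choose $\delta<\min(\epsilon,c\epsilon/L)$. Both inequalities that define $C_\epsilon$ then stay strict. The flow therefore never leaves this compact set, and exists for all time.
\end{proof}

We quote the next result in the form given in the introduction of~\cite{KMP}.

\begin{thm}[{\sc {\L}ojasiewicz~\cite{Loj}}]\label{thm:loj}
Let $h$ be real analytic on an open subset of $\R^n$. If a forward trajectory of $\dot z=-\nabla h(z)$ has a limit point in that open set, then it converges to this point, and $\nabla h$ vanishes there.
\end{thm}

\begin{lem}[{\sc Escape}]\label{lem:escape}
Let $H$ be a symmetric matrix with an eigenvector $v$ whose eigenvalue $-\mu$ is negative. There is $\eta>0$ with the following property. If $H(t)$ is continuous and $\|H(t)-H\|\le\eta$ for all $t\ge0$, then the solution of $\dot x=-H(t)x$, $x(0)=v$, is unbounded.
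\end{lem}
\begin{proof}
Pick $a\in(0,\mu)$ such that $P:=H+aI$ is invertible, and let $\eta$ be the least singular value of $P$. The function $q:=\langle x,Px\rangle$ satisfies $q(0)<0$ and
\begin{align*}
\dot q-2aq&=-2\langle Px,\ Px+(H(t)-H)x\rangle\\
&\le-2\|Px\|_2\,(\|Px\|_2-\eta\|x\|_2)\le0.
\end{align*}
Hence $q(t)\le e^{2at}q(0)\to-\infty$.
\end{proof}

These tools already suffice for Target~\ref{target}. The next lemma is used only in item~(iii) of Theorem~\ref{thm:main}, which goes beyond the target.

\begin{lem}[{\sc Saddle avoidance}]\label{lem:null}
Let $h$ be smooth on an open subset of a Euclidean space. The initializations from which $\dot z=-\nabla h(z)$ converges to a point where $\nabla^2h$ has a negative eigenvalue form a null set.
\end{lem}
\begin{proof}
Let $H$ be the Hessian at such a point, and take $v,\eta$ from Lemma~\ref{lem:escape}. Choose a closed ball around the point on which $\|\nabla^2h-H\|\le\eta$. Let $T$ be the closed set of points whose forward trajectories never leave this ball.

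Suppose that two trajectories $z,z'$ start in $T$ with $z'(0)-z(0)=sv$ and $s\ne0$. Then $x:=(z'-z)/s$ is bounded and solves $\dot x=-H(t)x$, where $H(t)$ is the average of $\nabla^2h$ over the segment $[z(t),z'(t)]$. This contradicts Lemma~\ref{lem:escape}. So $T$ meets each line parallel to $v$ at most once, and is null by Fubini's theorem.

The interiors of countably many such balls cover all the points in question. A trajectory that converges to one of these points lies in one of the corresponding sets $T$ at some integer time $n$. The time-$n$ map is a diffeomorphism between open sets, so the preimage of each $T$ is null.
\end{proof}

For a subspace $W\subset\R^p$, let $E_W$ be the space of $d\times p$ matrices whose rows lie in $W$. In particular, $E_{\R^p}=\R^{d\times p}$.

\begin{thm}[{\sc Main result}]\label{thm:main}
Suppose that Assumption~\ref{as} holds. Take $\gamma_0$ and $\N$ from Lemma~\ref{lem:capture}, and let $\gamma\ge\gamma_0$.
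\begin{enumerate}[label=(\roman*),leftmargin=.7cm]
\item For every $U_0\in\N$, \eqref{eq:flow} converges to a feasible $\ol U$ with $S(\ol U)\ol U=0$. Moreover, $\rank(\ol U)\le\rank(U(t))=\rank(U_0)$ for all $t\ge0$.
\item For every $U_0\in\N$ of rank $d$, the limit $\ol U$ is optimal.
\item Fix a nonzero subspace $W\subset\R^p$. For all $U_0\in\N\cap E_W$ outside a Lebesgue null subset of $E_W$,
\begin{equation}
\langle\Delta,S(\ol U)\Delta\rangle\ge0\quad\text{if }\Delta\in E_W,\ \A(\Delta\ol U^\top)=0,
\label{eq:sosp}
\end{equation}
and $\ol U$ is optimal or has rank $\dim W$.
\end{enumerate}
In particular, Target~\ref{target} holds.
\end{thm}

\begin{proof}
(i) By Lemma~\ref{lem:capture} and Theorem~\ref{thm:loj}, the flow converges to some $\ol U\in\Omega$ with $g(\ol U)=0$ and $\nabla h_\gamma(\ol U)=0$. Put $\ol S:=S(\ol U)$. By~\eqref{eq:linear}, we have $\ol S\,\ol U=0$ and $M(U(t))\to\ol S$. Also by~\eqref{eq:linear}, for each $w\in\R^p$ the vector $x(t):=U(t)w$ solves
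\begin{equation}
\dot x=-M(U(t))\,x.
\label{eq:column}
\end{equation}
A solution of this linear equation vanishes either always or never. Hence $\ker U(t)=\ker U_0\subset\ker\ol U$.

(ii) Suppose that $\ol S$ has an eigenvector $v$ with a negative eigenvalue, and take $\eta$ from Lemma~\ref{lem:escape}. Choose $t_0$ such that $\|M(U(t))-\ol S\|\le\eta$ for all $t\ge t_0$. Since $U(t_0)$ has rank $d$, we have $U(t_0)w=v$ for some $w$. By~\eqref{eq:column} and Lemma~\ref{lem:escape}, $U(t)w$ is unbounded, which contradicts~(i). So $\ol S\succcurlyeq0$, and Lemma~\ref{lem:dual} applies.

\emph{Target~\ref{target}.} By~(ii), a rank-deficient $U_0\in\N$ whose limit is not optimal has rank less than $\min(p,d)$. Such matrices form a Lebesgue null set. Remark~\ref{rem:xi} and the choice $\xi^2\ge\opt$ now give the target.

(iii) By~\eqref{eq:linear}, $\nabla h_\gamma(U)\in E_W$ whenever $U\in E_W\cap\Omega$. So the flow on $E_W$ is the gradient flow of the restriction of $h_\gamma$ to $E_W$. Lemma~\ref{lem:null} and~\eqref{eq:hess} give~\eqref{eq:sosp} outside a null set.

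If $\rank(\ol U)<\dim W$, pick a unit vector $w\in W$ with $\ol Uw=0$. For every $v\in\R^d$, the direction $\Delta=vw^\top$ is allowed in~\eqref{eq:sosp}, and gives $v^\top\ol Sv\ge0$. Lemma~\ref{lem:dual} applies again.
\end{proof}

\begin{remark}[{\sc Role of the rank}]
Items~(i) and~(iii) with $W=\R^p$ also give Target~\ref{target}, and they recover the intermediate conclusion of~\cite{E} that the limit is almost surely second-order stationary. For general $W$, item~(iii) shows that optimality is certified by a \emph{loss} of rank in the limit. A deficiency that is present from the start only restricts the flow to a narrower factorization.
\end{remark}

\section{Rank-Deficient Initializations}\label{sec:example}

Theorem~\ref{thm:main}(ii) proves the conditional reading of Section~\ref{sec:readings} when $p>d$. When $p=1$ there is nothing to prove, because the only rank-deficient matrix is $0\notin\Omega$. In every other case the conditional reading fails.

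\begin{prop}[{\sc Counterexample}]\label{prop:counter}
Let $2\le p\le d$ and $m=p(p+1)/2-1$. There are data $(\A,b)$ with $\opt=p-1$ that satisfy Assumption~7 of~\cite{E} for every $\xi\ge2$, and a matrix $U^\sharp\in\M_b$ of rank $p-1$, with the following property. For all large $\gamma$ and every rank-deficient $U_0$ near $U^\sharp$, the flow converges to a limit with $\|\ol U\|_\F^2\ge p$.
\end{prop}

\begin{proof}
Impose on $X=UU^\top$ the $m$ constraints
\begin{gather*}
X_{11}+2X_{22}=2,\qquad X_{ii}=1\quad(3\le i\le p),\\
X_{ij}=0\quad(1\le i<j\le p).
\end{gather*}
Every feasible $U$ satisfies
\begin{equation}
\|U\|_\F^2\ge p-1+X_{11}/2.
\label{eq:value}
\end{equation}
Choose $U^\star$ and $U^\sharp$ with zero last column, such that $X$ vanishes outside its leading $p\times p$ block and this block equals $\diag(0,1,I_{p-2})$ and $\diag(2,0,I_{p-2})$, respectively. Both matrices are feasible and have rank $p-1$. By~\eqref{eq:value}, $U^\star$ is optimal. So~\eqref{eq:bm} and~\eqref{eq:sdp} both have value $p-1$. Also $m<\min(pd,d(d+1)/2)$.

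Next we check that every feasible $U$ lies in $\Omega$. Suppose that $\A^*(y)U=0$. The matrix $\A^*(y)$ vanishes outside its leading $p\times p$ block $Y$, which is symmetric with $Y_{22}=2Y_{11}$. The leading block $D$ of $X$ is diagonal, and $YD=0$. At most one diagonal entry of $D$ vanishes, and it is $D_{11}$ or $D_{22}$. So $Y$ is a multiple of $e_1e_1^\top$ or of $e_2e_2^\top$. Now $Y_{22}=2Y_{11}$ forces $Y=0$, and hence $y=0$. The open set $\Omega$ thus contains the compact closure of $\M_b$, and Assumption~7 of~\cite{E} holds.

If $U$ is feasible and rank-deficient, then $D$ is singular, so $X_{11}\in\{0,2\}$. The closed set
\[
\Gamma:=\{U:\rank(U)<p,\ X_{11}=1\}
\]
therefore contains no feasible matrix. Fix $R>\sqrt p$, and apply Lemma~\ref{lem:capture} with $\epsilon$ so small that $C_\epsilon$ misses $\Gamma$. A rank-deficient $U_0$ near $U^\sharp$ lies in $\N$ and has $X_{11}>1$. Its trajectory stays in $C_\epsilon$ and, by Theorem~\ref{thm:main}(i), stays rank-deficient. Hence $X_{11}>1$ at all times. The limit is feasible and rank-deficient, so it has $X_{11}=2$, and~\eqref{eq:value} completes the proof.
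\end{proof}

The failure is thus on a relatively open set of rank-deficient matrices. It is consistent with Figure~1 of~\cite{E}, where a trajectory that starts with a zero column is trapped. With fewer constraints, and generic ones, this cannot happen.

\begin{prop}[{\sc Generic constraints}]\label{prop:generic}
For Lebesgue almost every $(A_1,\dots,A_m)$, the following holds in the setting of Theorem~\ref{thm:main}. If $r:=\dim W$ satisfies $r(r+3)/2>m$, then $\ol U$ is optimal for almost every $U_0\in\N\cap E_W$.
\end{prop}

The proof is in Appendix~\ref{app:generic}. Take $r=p-1$ and integrate over the row space $W$ by Fubini's theorem. This gives the conditional reading for almost every $\A$ whenever $m<p(p+1)/2-1$. The bound is sharp: at $m=p(p+1)/2-1$, the counterexample persists on an open set of data $(\A,b)$, see Appendix~\ref{app:robust}.

\section{Final Thoughts}

By Sard's theorem, Assumption~\ref{as} holds for almost every $b$. Proposition~\ref{prop:generic} with $W=\R^p$ therefore shows that, for generic data with $p(p+3)/2>m$, almost every initialization in $\N$ succeeds, with no need for rank deficiency. This is a partial explanation for the success of random initializations in the experiment of~\cite{E}, where $m=30$ and $p=8$. It does not cover the discrete algorithm used there, or initializations far from the feasible set.

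\appendices

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

We use the parametric transversality theorem~\cite[Chapter~2, \S3]{GP}: if a smooth map $(\alpha,y)\mapsto\Psi(\alpha,y)$ is a submersion and $\Sigma$ is a submanifold of its target, then $\Psi(\alpha,\cdot)$ is transversal to $\Sigma$ for almost every $\alpha$.

On $\{y\ne0\}$, the map $(\A,y)\mapsto I_d-\A^*(y)$ is a submersion into the symmetric matrices, since we may vary any $A_i$ with $y_i\ne0$. For each $0\le k\le d$, the symmetric matrices of rank $k$ form a submanifold whose normal space at $S$ is $\{Z=Z^\top:SZ=0\}$. Transversality means that no nonzero normal vector is orthogonal to the range of $\A^*$. So, for almost every $\A$, every $y\ne0$ and every symmetric $Z$,
\begin{equation}
(I_d-\A^*(y))Z=0,\ \ \A(Z)=0\ \ \Longrightarrow\ \ Z=0.
\label{eq:nondeg}
\end{equation}

Fix such an $\A$. By Theorem~\ref{thm:main}(iii), it suffices to consider a limit $\ol U\in E_W$ that has rank $r$ and satisfies~\eqref{eq:sosp}. Suppose that $\ol S=S(\ol U)$ has an eigenvector $v$ with a negative eigenvalue. Then $\lambda(\ol U)\ne0$. Consider the directions
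\[
\Delta=\ol UQ+vw^\top\in E_W,
\]
where $w\in W$ and $Q$ is a symmetric $p\times p$ matrix with range in $W$. The pairs $(Q,w)$ form a space of dimension $r(r+3)/2>m$. Hence some nonzero pair satisfies $\A(\Delta\ol U^\top)=0$.

Since $\ol S\,\ol U=0$, we have $\langle\Delta,\ol S\Delta\rangle=\|w\|_2^2\,v^\top\ol Sv$. So~\eqref{eq:sosp} forces $w=0$, and thus $Q\ne0$. Because $\ol U$ is injective on $W$, the matrix $Z:=\ol UQ\ol U^\top$ is nonzero. But $\ol SZ=0$ and $\A(Z)=0$, which contradicts~\eqref{eq:nondeg}. Therefore $\ol S\succcurlyeq0$, and $\ol U$ is optimal by Lemma~\ref{lem:dual}.\hfill\qedsymbol

\section{Stability of the Counterexample}\label{app:robust}

Keep $R>\sqrt p$ fixed and perturb the data of Proposition~\ref{prop:counter} slightly. By compactness, the new set $C_0$ lies in an arbitrarily small neighborhood of the old one. So Assumption~\ref{as} still holds, and $C_0$ still misses $\Gamma$. By~\eqref{eq:value}, every $U\in C_0$ with $X_{11}\ge1$ has $\|U\|_\F^2>p-2/3$. The same bound is trivial for feasible matrices outside $C_0$.

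At $U^\star$ and $U^\sharp$, the matrices $A_iU$ have zero last column. Hence $J$ remains surjective when restricted to matrices with zero last column. By the implicit function theorem, $U^\star$ and $U^\sharp$ move to nearby matrices of rank $p-1$ that are feasible for the new data. The first of them shows that $\opt<p-2/3$.

As before, for large $\gamma$, a flow that starts at a rank-deficient matrix near the second one cannot cross $\Gamma$. Its limit is feasible with $X_{11}\ge1$, and so is not optimal.\hfill\qedsymbol

\end{document}
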